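\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\mathcal{L}_h}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dr}{\mathcal{D}}

\title{Sharp mean-square stability bounds for the modified equation of stochastic coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward error analysis associates a stochastic differential equation with stochastic coordinate descent. For an $L$-smooth, $\mu$-strongly convex objective on $\R^d$, this equation is known to be mean-square stable for stepsizes of order $\mu/(dL^2)$, under an extra monotonicity assumption. We remove that assumption and find the best possible exponent in the stability bound, for every stepsize and every $d\ge2$. We then show that the worst-case stability threshold is $2/((d-2)L)$ up to a relative error $\mathcal{O}(e^{-c\sqrt d})$, uniformly in the condition number. Quadratics are therefore the worst case to all orders in $1/d$. In two dimensions they are not the worst case.
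\end{abstract}

\section{Introduction}

A modified equation is a differential equation that follows a discrete iteration more accurately than its limiting flow does. The idea was developed for stochastic differential equations (SDEs) in \cite{S06,Z11} and for stochastic gradient methods in \cite{LTE19}; see \cite{BDE24,FGLLL19,LW22} for error bounds that are uniform in time. Di Giovacchino, Higham and Zygalakis \cite{DHZ} derived the modified SDE of stochastic coordinate descent and gave a sufficient condition for its mean-square stability. Here we ask how fast this SDE really converges, and at which stepsize it really loses stability, in the worst case over $L$-smooth and $\mu$-strongly convex objectives on $\R^d$.

Our results are
\begin{itemize}
\item Theorem~\ref{thm:rate}: the optimal exponent in the bound of \cite{DHZ}, with one of their three assumptions removed,
\item Theorem~\ref{thm:large}: stability on a range of stepsizes at least $L/\mu$ times longer than theirs, with a rate that is asymptotically optimal for large $d$,
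\item Theorem~\ref{thm:threshold}: the stability threshold $2/((d-2)L)$, up to a relative error smaller than every power of $1/d$, and
\item Proposition~\ref{prop:two}: an unstable example for $d=2$, where all quadratics are stable at every stepsize.
\end{itemize}

Section~\ref{sec:pre} recalls the modified equation and what is known about its stability. The results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:disc} describes what remains open. Two calculations are deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Stochastic Coordinate Descent and its Modified Equation}

Throughout, $d\ge2$. We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $A:B$ for the Frobenius inner product. To minimize $F:\R^d\to\R$, stochastic coordinate descent draws an index $i$ uniformly from $\{1,\dots,d\}$ at each step and sets
\begin{equation}\label{eq:scd}
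x_{n+1}=x_n-d\,h\,(\nabla_iF(x_n))\,e_i .
\end{equation}
Its modified equation of weak order two is \cite[Propositions 4.1 and 4.3]{DHZ}
\begin{equation}\label{eq:sde}
dX=-\nabla\Big(F(X)+\frac h4\norm{\nabla F(X)}^2\Big)dt+\sqrt h\sqrt{\Sigma(X)}\,dW,
\end{equation}
where
\[
\Sigma(x)=\Gamma(\nabla F(x)),\qquad \Gamma(v)=d\,\mathrm{diag}(v_1^2,\dots,v_d^2)-vv^T .
\]
The matrix $\Gamma(v)$ is positive semidefinite and has trace $(d-1)\norm v^2$. With the abbreviations $g=\nabla F$ and $H=\nabla\nabla F$, the generator of \eqref{eq:sde} is
\[
\Lh u=-\Big(g+\frac h2Hg\Big)\cdot\nabla u+\frac h2\,\Gamma(g):\nabla\nabla u .
\]
We need only one assumption.

\begin{ass}\label{as:main}
The function $F$ is $C^2$, and $\mu I\preceq\nabla\nabla F(x)\preceq LI$ for all $x$, where $0<\mu\le L$.
\end{ass}

We denote the minimizer by $X_\star$ and put $\kappa=L/\mu$. In all proofs we translate so that $X_\star=0$ and $F(0)=0$. We use freely the standard inequalities \cite{N04}
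\[
\tfrac\mu2\norm x^2\le F\le\tfrac L2\norm x^2,\qquad 2\mu F\le\norm g^2\le2LF,\qquad F\le x\cdot g .
\]

The coefficients of \eqref{eq:sde} are continuous and grow at most linearly. Hence global weak solutions exist \cite[Chapter IV]{IW89}, and $\sup_{t\le T}\norm{X(t)}$ has finite moments of all orders. Our statements apply to every solution with deterministic $X(0)$. If $u$ is $C^2$ with bounded Hessian, It\^o's formula gives
\begin{equation}\label{eq:dynkin}
\frac{d}{dt}\E\,u(X(t))=\E\,\Lh u(X(t)).
\end{equation}
We call \eqref{eq:sde} \emph{mean-square stable} if $\E\norm{X(t)-X_\star}^2\to0$ for all such solutions. The \emph{stability threshold} $h_\star=h_\star(d,\mu,L)$ is the supremum of those $h_0$ for which this holds for all $0<h<h_0$ and all $F$ satisfying Assumption~\ref{as:main}.

\subsection{A Quadratic Example}

For general $F$ we have
\begin{equation}\label{eq:Lx}
\Lh\norm x^2=-2x\cdot g-h\,x^THg+h(d-1)\norm g^2 .
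\end{equation}
Taking $F(x)=\frac\lambda2\norm x^2$ gives
\begin{equation}\label{eq:quad}
\E\norm{X(t)}^2=e^{-(2\lambda-h(d-2)\lambda^2)t}\norm{X(0)}^2 .
\end{equation}
So, whatever prefactor is allowed, no decay rate that is valid under Assumption~\ref{as:main} can exceed
\begin{equation}\label{eq:abar}
\bar\alpha:=\min_{\lambda\in\{\mu,L\}}\big(2\lambda-h(d-2)\lambda^2\big).
\end{equation}
It also follows that $h_\star\le2/((d-2)L)$ for $d\ge3$.

\subsection{Known Stability Results}

In addition to Assumption~\ref{as:main}, the authors of \cite{DHZ} require a constant $K>0$ with
\begin{equation}\label{eq:K}
\langle x-y,\,H(x)g(x)-H(y)g(y)\rangle\ge K\norm{x-y}^2\qquad\text{for all }x,y.
\end{equation}
Their Theorem 4.8 then gives\footnote{We follow the numbering of the arXiv version and quote the exponent obtained in its proof. In the statement there, the signs of the two terms containing $h$ are reversed.}
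\begin{equation}\label{eq:old}
\E\norm{X(t)-X_\star}^2\le e^{-\alpha_0t}\norm{X(0)-X_\star}^2,\qquad \alpha_0=2\mu+hK-h(d-1)L^2,
\end{equation}
and hence stability for $h<2\mu/((d-1)L^2-K)$. Condition \eqref{eq:K} forces $F$ to be $\sqrt K$-strongly convex; this is a quantitative form of a result in \cite{BCD18}, and is checked in the Appendix. Replacing $\mu$ by $\max\{\mu,\sqrt K\}$ only improves \eqref{eq:old}, so in comparisons we may take $K\le\mu^2$.

The closest other results that we know of are those of Compagnoni et al.\ \cite{CIPL25,CIPLOG25} on SDE models for unbiased gradient compression, of which \eqref{eq:scd} is an instance. They use $F$ as a Lyapunov function. For the first-order model, which omits the term $\frac h4\norm{\nabla F}^2$ from \eqref{eq:sde}, their stepsize condition specializes to $h(d-1)L<2$. It is also shown in \cite{CIPLOG25} that the second-order model misses the stepsize restriction of gradient descent, and a different first-order model is proposed there. We keep the equation \eqref{eq:sde}.

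\section{Mean-Square Stability of the Modified Equation}\label{sec:main}

\subsection{The Optimal Exponent}

We first determine the best exponent for which \eqref{eq:old} holds. Define the quadratic polynomial
\[
q(\rho)=\Big(\frac2{L+\mu}+\frac h2\Big)(\rho^2+\mu L)-\frac h2(L-\mu)\rho-h(d-1)\rho^2 .
\]

\begin{theorem}\label{thm:rate}
Let $h>0$. Under Assumption~\ref{as:main}, the solutions of \eqref{eq:sde} satisfy
\begin{equation}\label{eq:rate}
\E\norm{X(t)-X_\star}^2\le e^{-\alpha t}\norm{X(0)-X_\star}^2,\qquad\alpha=\min_{\mu\le\rho\le L}q(\rho).
\end{equation}
For every $d$, $\mu$, $L$ and $h$, this statement becomes false if $\alpha$ is increased. Moreover,
\[
\alpha=2\mu-h(d-2)\mu^2\qquad\text{if}\qquad h\le\frac{8}{(L+\mu)(4d+\kappa-7)},
\]
and in this range the rate cannot be improved by allowing a prefactor.
\end{theorem}

\begin{proof}
We have $g(x)=\bar Hx$, where $\bar H=\int_0^1H(ux)\,du$ has its spectrum in $[\mu,L]$. Thus $\rho:=\norm g/\norm x\in[\mu,L]$ for $x\ne0$. From $(\bar H-\mu I)(LI-\bar H)\succeq0$ and $\|H-\frac{L+\mu}2I\|\le\frac{L-\mu}2$ we obtain
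\begin{equation}\label{eq:two}
x\cdot g\ge\frac{\norm g^2+\mu L\norm x^2}{L+\mu},\qquad
x^THg\ge\frac{L+\mu}2\,x\cdot g-\frac{L-\mu}2\norm x\norm g .
\end{equation}
Inserting the second inequality and then the first into \eqref{eq:Lx} gives
\begin{equation}\label{eq:Lq}
\Lh\norm x^2\le-q(\rho)\norm x^2 .
\end{equation}
Now \eqref{eq:rate} follows from \eqref{eq:dynkin}.

Next, $q(\mu)=2\mu-h(d-2)\mu^2$ and
\begin{equation}\label{eq:qdiff}
q(\rho)-q(\mu)=(\rho-\mu)\Big(a(\rho+\mu)-\frac h2(L-\mu)\Big),\qquad a=\frac2{L+\mu}-h\Big(d-\frac32\Big).
\end{equation}
The stated restriction on $h$ is equivalent to $a\ge h(\kappa-1)/4$, and so it gives $\alpha=q(\mu)$. This rate is attained in \eqref{eq:quad}.

It remains to prove optimality for general $h$. The case $\mu=L$ is \eqref{eq:quad}, so let $\mu<L$ and let $\rho$ minimize $q$ on $[\mu,L]$. Take $A=\mathrm{diag}(\mu,L,\dots,L)$ and a unit vector $x_0$ such that $g_0=Ax_0$ has norm $\rho$. Choose a symmetric orthogonal matrix $O$ with $Og_0=\rho x_0$, and put $H_0=\frac{L+\mu}2I-\frac{L-\mu}2O$. Both inequalities in \eqref{eq:two} are equalities for $(x_0,g_0,H_0)$.

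Let $\tilde A$ and $\tilde H$ be symmetric matrices close to $A$ and $H_0$, with spectra in the open interval $(\mu,L)$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Consider
\[
F(x)=\tfrac12x^T\tilde Ax+\tfrac12\,\zeta\big(\varepsilon\log\norm{x-x_0}\big)\,(x-x_0)^T(\tilde H-\tilde A)(x-x_0).
\]
This function is smooth, and its Hessian is $(1-\zeta)\tilde A+\zeta\tilde H+\mathcal O(\varepsilon)$ uniformly in $x$. Hence Assumption~\ref{as:main} holds for small $\varepsilon$. The second term vanishes near the origin, so $X_\star=0$. Since $g(x_0)=\tilde Ax_0$ and $H(x_0)=\tilde H$, the derivative of $\E\norm{X(t)}^2$ at $t=0$, for $X(0)=x_0$, can be made arbitrarily close to $-\alpha$. This excludes any larger exponent.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} does not use \eqref{eq:K}. When \eqref{eq:K} does hold, with $K\le\mu^2$, it follows from \eqref{eq:qdiff} that
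\[
q(\rho)-\alpha_0\ge\frac{2(\rho^2-\mu^2)}{L+\mu}+h\Big(d-\frac32\Big)(L^2-\rho^2),\qquad\mu\le\rho\le L .
\]
Hence $\alpha>\alpha_0$ for every $h>0$ whenever $\mu<L$. For small $h$, the loss of rate caused by the noise is $h(d-1)\mu^2$ in place of $h(d-1)L^2$.
\end{remark}

\subsection{Larger Stepsizes}

For ill-conditioned problems $\alpha$ may be negative although the equation is stable, because the distance to the minimizer may grow initially. We therefore allow a prefactor. The rate $2\mu\delta$ below comes from the usual argument with $F$, as in \cite{CIPL25,CIPLOG25}. The second rate combines that argument with \eqref{eq:Lq}.

\begin{theorem}\label{thm:large}
Let Assumption~\ref{as:main} hold, and suppose that $\delta:=1-\frac h2\big((d-1)L-\mu\big)>0$. Then, with $\bar\alpha$ as in \eqref{eq:abar},
\[
\E\norm{X(t)-X_\star}^2\le\kappa\,e^{-\beta t}\norm{X(0)-X_\star}^2,\qquad
\beta=\max\Big\{2\mu\delta,\ \Big(1-\frac{hL}{\delta^2}\Big)\bar\alpha\Big\}.
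\]
\end{theorem}

\begin{proof}
Since $\Gamma(g):H\le(d-1)L\norm g^2$, we have
\begin{equation}\label{eq:LF}
\Lh F=-\norm g^2-\frac h2g^THg+\frac h2\Gamma(g):H\le-\delta\norm g^2\le-2\mu\delta F .
\end{equation}
This proves the bound with rate $2\mu\delta$.

Put $\alpha_1=\min\{q(\mu),q(L)\}$. Then $q(\rho)\ge\alpha_1-hL\rho/2$ on $[\mu,L]$, by \eqref{eq:qdiff} if $a\ge0$ and by concavity if $a<0$. Let
\[
V=\norm x^2+\frac{hL}{4\mu}F,\qquad\beta_1=\alpha_1-\frac{h\mu L}\delta\le2\mu .
\]
Using \eqref{eq:Lq}, \eqref{eq:LF} and $0\le F\le\rho\norm x^2$, we find
\[
\Lh V+\beta_1V\le\Big(-\frac{h\mu L}\delta+hL\rho-\frac{hL\delta}{4\mu}\rho^2\Big)\norm x^2
=-\frac{hL}{\mu\delta}\Big(\mu-\frac{\delta\rho}2\Big)^2\norm x^2\le0 .
\]
The quotient $V/\norm x^2$ varies by a factor of at most $\kappa$, so the bound holds with rate $\beta_1$.

Finally, $2\lambda-h(d-2)\lambda^2\ge2\lambda\delta$ for $\lambda\in\{\mu,L\}$, and
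\[
q(L)=2L\delta=2L-h(d-2)L^2-hL(L-\mu).
\]
Therefore $\alpha_1\ge(1-hL/(2\delta))\bar\alpha$ and $\mu\le\bar\alpha/(2\delta)$. As $\delta\le1$, we conclude that $\beta_1\ge(1-hL/\delta^2)\bar\alpha$.
\end{proof}

\begin{remark}
The range $h<2/((d-1)L-\mu)$ is at least $\kappa$ times as long as the range given by \eqref{eq:old}. It contains the classical range $h<2/(dL)$ of the iteration \eqref{eq:scd} itself. For $d\ge3$ we have $hL<2/(d-2)$ throughout. So, for $\delta$ bounded away from zero, $\beta$ is within a factor $1-\mathcal O(1/d)$ of the best possible rate, uniformly in $\kappa$.
\end{remark}

\subsection{The Stability Threshold}

For $d\ge3$ we now know that
\begin{equation}\label{eq:bracket}
\frac2{(d-1)L-\mu}\le h_\star\le\frac2{(d-2)L}.
\end{equation}
Neither $\norm x^2$ nor $F$ can take us past the left endpoint. For $\norm x^2$ this follows from $q(L)=2L\delta$. For $F$, the first inequality in \eqref{eq:LF} is an equality at a point where all the $|g_i|$ agree and $H$ has eigenvalue $\mu$ along $g$ and $L$ on its orthogonal complement. Nevertheless, it is the right endpoint that gives the threshold to all orders in $1/d$.

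\begin{theorem}\label{thm:threshold}
There are absolute constants $C,c>0$ with the following property. If Assumption~\ref{as:main} holds and
\[
\gamma:=1-\tfrac12h(d-2)L\ge Ce^{-c\sqrt d},
\]
then
\[
\E\norm{X(t)-X_\star}^2\le3\kappa\,e^{-\gamma\mu t/4}\norm{X(0)-X_\star}^2 .
\]
Consequently, for all $d\ge3$ and $0<\mu\le L$,
\[
\big(1-Ce^{-c\sqrt d}\big)\frac2{(d-2)L}\le h_\star\le\frac2{(d-2)L}.
\]
One may take $C=10^4$ and $c=10^{-4}$.
\end{theorem}

The proof rests on two ideas. First, $F$ can only increase on average when the gradient is spread over many coordinates, while the noise tends to concentrate it on one. We measure this effect by a regularized entropy, described in the next lemma. Second, the entropy of $\nabla F(X)$ cannot be used directly, since It\^o's formula would involve third derivatives of $F$. We replace the gradient by a proxy built from a running average of tangent planes. Averaging lower models in this way is borrowed from Nesterov's estimate sequences \cite{N04}.

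For $y\in\R^d$ write $s(y)=\norm y^2-\max_iy_i^2$ and $p_i=y_i^2/\norm y^2$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:chi}
Let $\ell\ge1$ and $\eta=1/(e^\ell-1)$. Define $f$ by $f''(p)=-1/(p+\eta)$ and $f(0)=f(1)=0$, and set
\[
\chi(y)=\norm y^2\sum_{i=1}^df(p_i),\qquad\chi(0)=0 .
\]
Then $\chi$ is homogeneous of degree two and smooth away from the origin. For $y\neq0$, with $\chi_{ii}=\partial^2\chi/\partial y_i^2$ and $s=s(y)$,
\begin{gather}
0\le\chi\le2\ell s,\qquad\norm{\nabla\chi}\le7\ell\sqrt s,\qquad
\Big(\sum_iy_i^2\chi_{ii}^2\Big)^{1/2}\le13\ell\sqrt s,\qquad\norm{\nabla\nabla\chi}\le8\ell,\label{eq:chi1}\\
\sum_iy_i^2\chi_{ii}-2\chi=-4\norm y^2\sum_{i,j}\frac{p_i^2(\mathbf 1_{i=j}-p_j)^2}{p_j+\eta}\le-s+d\eta\norm y^2 .\label{eq:chi2}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Replacing $(F,h,t)$ by $(F/L,hL,Lt)$, we may assume that $L=1$. If $hd<1$ then $\delta\ge1/2$, and Theorem~\ref{thm:large} gives the bound. Otherwise put $\ell=10^{-4}\sqrt d$. The hypothesis $1\ge\gamma\ge10^4e^{-\ell}$ forces $\ell\ge1$, so $d\ge10^8$. Since $h(d-2)<2$ and $\eta\le2e^{-\ell}$, we have
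\begin{equation}\label{eq:small}
1\le hd\le3,\qquad h\ell^2\le3\cdot10^{-8},\qquad288\,\eta\le\gamma/16 .
\end{equation}
We write $\dr[\,\cdot\,]$ for the drift of an It\^o process. All functions of $x$ are evaluated at $X(t)$.

\medskip\noindent\emph{Step 1: a proxy for the gradient.}
The function $\psi(x)=\frac12\norm x^2-F(x)$ has Hessian $N=I-H$, and $0\preceq N\preceq I$. Put
\[
k=1+\frac h2,\qquad P=h\,g^TNg\ge0,\qquad Q=\frac{hd}2\sum_iN_{ii}g_i^2\ge0 .
\]
Then $\dr[X]=-kg+\frac h2Ng$, $\frac h2\Gamma(g):N=Q-\frac12P$ and $k-\frac h2(d-1)=\gamma$.

Let $T_x(y)=\psi(x)+\nabla\psi(x)\cdot(y-x)$. Define a random affine function $\Lambda_t$ by
\[
\frac d{dt}\Lambda_t=3k\,(T_{X(t)}-\Lambda_t),\qquad\Lambda_0=T_{X(0)} .
\]
It is an average of tangent planes of the convex function $\psi$, so $\Lambda_t\le\psi$. Let $Z$ be its gradient, and set
\[
D=\psi(X)-\Lambda_t(X),\qquad\xi=\nabla\psi(X)-Z,\qquad Y=X-Z=g+\xi .
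\]
Then $dZ=3k\xi\,dt$ and $D(0)=0$. Both $\psi-\Lambda_t$ and $F$ are nonnegative with $1$-Lipschitz gradient. Hence
\begin{equation}\label{eq:gap}
\norm\xi^2\le2D,\qquad\norm g^2\le2F,\qquad\norm Y^2\le4(F+D).
\end{equation}
It\^o's formula gives
\begin{align*}
\dr[F]&=-\gamma\norm g^2+P-Q,\\
\dr[D]&=-k\,\xi\cdot g+\tfrac h2\xi^TNg+Q-\tfrac12P-3kD,\\
\dr\big[\tfrac12\norm Y^2\big]&=-\gamma\norm g^2-4k\,\xi\cdot g-3k\norm\xi^2+\tfrac12P+\tfrac h2\xi^TNg .
\end{align*}
The terms in $\xi\cdot g$ cancel in the combination $U=F+\frac12D-\frac1{16}\norm Y^2$, and
\[
\dr[U]=-\tfrac78\gamma\norm g^2-\tfrac12Q+\tfrac{11}{16}P+\tfrac{3h}{16}\xi^TNg-\tfrac{3k}2D+\tfrac{3k}8\norm\xi^2 .
\]
Using $h\,\xi^TNg\le\frac12(P+h\norm\xi^2)$ and $\norm\xi^2\le2D$, we obtain
\begin{equation}\label{eq:U}
\dr[U]\le-\tfrac78\gamma\norm g^2-\tfrac12Q+P-\tfrac34D .
\end{equation}

\medskip\noindent\emph{Step 2: the positive term.}
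Let $j$ maximize $|Y_j|$, and write $s=s(Y)$ and $g=g_je_j+g_\perp$. Then $g^TNg\le2N_{jj}g_j^2+2\norm{g_\perp}^2$ and $\norm{g_\perp}^2\le2s+2\norm\xi^2$. Therefore
\begin{equation}\label{eq:P}
P\le\frac4dQ+4hs+4h\norm\xi^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the entropy.}
The process $Y$ has drift $-kY-2k\xi+\frac h2Ng$ and diffusion matrix $h\Gamma(Y-\xi)$. By homogeneity, $Y\cdot\nabla\chi=2\chi$ and $(\nabla\nabla\chi)Y=\nabla\chi$. Hence, for $Y\ne0$,
\[
\Gamma(Y-\xi):\nabla\nabla\chi=d\sum_iY_i^2\chi_{ii}-2d\sum_i\xi_iY_i\chi_{ii}-2\chi+2\xi\cdot\nabla\chi+\Gamma(\xi):\nabla\nabla\chi ,
\]
and so
\begin{align*}
\dr[\chi(Y)]={}&-2\gamma\chi+\frac{hd}2\Big(\sum_iY_i^2\chi_{ii}-2\chi\Big)-2\xi\cdot\nabla\chi-hd\sum_i\xi_iY_i\chi_{ii}\\
&+\frac h2\nabla\chi\cdot Ng+\frac h2\Gamma(\xi):\nabla\nabla\chi .
\end{align*}
We apply Lemma~\ref{lem:chi}, together with $1\le hd\le3$ and $h^2\norm{Ng}^2\le hP$. Two applications of $uv\le u^2/8+2v^2$ then give
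\begin{align}
\dr[\chi(Y)]&\le-\tfrac12s+\tfrac32d\eta\norm Y^2+53\ell\sqrt s\norm\xi+\tfrac72\ell\sqrt{shP}+12\ell\norm\xi^2\notag\\
&\le-\tfrac14s+\tfrac32d\eta\norm Y^2+6000\ell^2\norm\xi^2+25\ell^2hP .\label{eq:ent}
\end{align}

The lack of a second derivative at the origin does not affect the integrated form of \eqref{eq:ent}. To see this, apply It\^o's formula to mollifications of $\chi$. Their values and gradients converge everywhere. Their Hessians are bounded by $8\ell$ and converge away from the origin. At $Y=0$ we have $\nabla\chi=0$ and $g=-\xi$, so the second-order term is at most $12\ell\norm\xi^2$, in agreement with \eqref{eq:ent}. The drifts are dominated by a multiple of $1+\sup_{u\le t}\norm{X(u)}^2$, and Fatou's lemma passes the upper bound to the limit.

\medskip\noindent\emph{Step 4: the Lyapunov functional.}
Let $V=U+32h\,\chi(Y)$. By \eqref{eq:chi1}, \eqref{eq:small} and \eqref{eq:gap},
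\begin{equation}\label{eq:equiv}
\tfrac34F\le V\le2(F+D).
\end{equation}
By \eqref{eq:small}, \eqref{eq:ent} and $\norm Y^2\le2\norm g^2+2\norm\xi^2$,
\[
32h\,\dr[\chi(Y)]\le-8hs+\tfrac\gamma{16}\big(\norm g^2+\norm\xi^2\big)+\tfrac1{100}\norm\xi^2+P .
\]
Add this to \eqref{eq:U} and bound $2P$ by \eqref{eq:P}. The terms in $s$ cancel, leaving
\begin{align*}
\dr[V]&\le-\tfrac{13}{16}\gamma\norm g^2-\big(\tfrac12-\tfrac8d\big)Q-\tfrac34D+\big(\tfrac1{16}+\tfrac1{100}+8h\big)\norm\xi^2\\
&\le-\tfrac\gamma2\norm g^2-\tfrac12D\le-\tfrac{\gamma\mu}2(F+D)\le-\tfrac{\gamma\mu}4V .
\end{align*}
The stochastic integrals are martingales by the moment bounds on $X$, so $\E V(t)\le e^{-\gamma\mu t/4}V(0)$. Finally, \eqref{eq:equiv} gives $V(t)\ge\frac{3\mu}8\norm{X(t)}^2$ and $V(0)\le\norm{X(0)}^2$. This proves the decay estimate, and with it the lower bound on $h_\star$. The upper bound comes from \eqref{eq:quad}.
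\end{proof}

\begin{remark}
The constants have not been optimized. With the stated values, Theorem~\ref{thm:threshold} improves on \eqref{eq:bracket} only for very large $d$, so its content is asymptotic. Theorems~\ref{thm:rate} and~\ref{thm:large} are effective in every dimension.
\end{remark}

\subsection{An Unstable Example in Two Dimensions}

For a quadratic objective we have $Hx=g$, and \eqref{eq:Lx} gives $\Lh\norm x^2\le-(2-h(d-2)L)\,x\cdot g$. The threshold over quadratics is thus exactly $2/((d-2)L)$, which is infinite for $d=2$. In view of Theorem~\ref{thm:threshold}, one might expect this to equal $h_\star$ in every dimension. It does not.

\begin{proposition}\label{prop:two}
There is a function $F\in C^\infty(\R^2)$, satisfying Assumption~\ref{as:main} and \eqref{eq:K}, with the following property. For every sufficiently large $h$, there are initial values for which $\E\norm{X(t)-X_\star}^2\to\infty$.
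\end{proposition}

\begin{proof}
We let the Hessian travel slowly round a loop as $\log\norm x$ increases, and use a perturbed Lyapunov function in the spirit of \cite{BP78}. Put $r=\norm x$ and $J=\mathrm{diag}(1,-1)$. For $d=2$ we have $\Gamma(g)=(Jg)(Jg)^T$, so $\Lh=-g\cdot\nabla+h\G_F$, where
\[
\G_Fu=-\tfrac12Hg\cdot\nabla u+\tfrac12(Jg)^T(\nabla\nabla u)Jg,\qquad\G_Fr^2=-(Hx-g)\cdot g .
\]
We write $\G_A$ when $F=\frac12x^TAx$. Below, $A$ is a positive multiple of $A_\theta=\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$ with $0\le\theta\le\frac12$.

\medskip\noindent\emph{Step 1: correctors.}
Given $A$ and a symmetric matrix $B$, call $\nu\in\R$ \emph{admissible} for $(A,B)$ if there is a function $w$, smooth away from $0$ and homogeneous of degree two, such that
\begin{equation}\label{eq:adm}
\nu\,\frac{(x^TJAx)^2}{r^2}-Ax\cdot Bx+\G_Aw>0\qquad\text{on the circle }r=1 .
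\end{equation}
This condition is open in $(A,B)$, convex in $(\nu,w)$, and unchanged when $A$ and $B$ are multiplied by the same positive number. Note that $x^TJA_\theta x=x_1^2-x_2^2$. We need three facts.

(a) \emph{Every pair has an admissible $\nu$.} Take $w=m(x_1^2-x_2^2)^2/r^2$. At the points of the circle where $x_1^2=x_2^2$ we have $\G_Aw=4m(x^TAx)^2$, so \eqref{eq:adm} holds there for large $m$. By compactness it then holds on the whole circle for large $\nu$.

(b) \emph{Every $\nu>1$ is admissible for $(I,I)$.} On the circle, $(x_1^2-x_2^2)^2=1-4p_1p_2$. By homogeneity and the identity in \eqref{eq:chi2},
\[
\G_I\chi=\sum_ix_i^2\chi_{ii}-2\chi=-8p_1^2p_2^2\Big(\frac1{p_1+\eta}+\frac1{p_2+\eta}\Big)\le-8p_1p_2+8\eta .
\]
For $w=-\nu\chi/2$ the left side of \eqref{eq:adm} is at least $\nu(1-4\eta)-1$. This is positive for large $\ell$.

(c) \emph{Some $\nu<-1$ is admissible for $(A_{1/2},-A_{1/2})$.} On the circle, with $u=2x_1x_2$,
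\[
(x_1^2-x_2^2)^2=1-u^2,\qquad\norm{A_{1/2}x}^2=\tfrac54+u,\qquad\G_{A_{1/2}}(x_1x_2)=-1-\tfrac54u .
\]
For $\nu=-1$ and $w=-\frac45x_1x_2$ the left side of \eqref{eq:adm} equals $(u+1)^2+\frac1{20}$. We may therefore decrease $\nu$ slightly.

\medskip\noindent\emph{Step 2: the loop.}
Fix $1<\nu_2<\nu_1$ such that $-\nu_1$ is admissible in (c). We choose a smooth path $A(\tau)=e^{\omega(\tau)}A_{\theta(\tau)}$ of period $2T+2$. On one interval of length $T$ it has $(\theta,\omega')=(0,1)$, and on another it has $(\theta,\omega')=(\frac12,-1)$. These are joined by two transitions of length one, on which $\theta$ and $\omega'$ follow fixed profiles, independent of $T$, and $\omega'$ has integral zero.

On the two long intervals, $\nu_2$ and $-\nu_1$ respectively are admissible for $(A,A')$, each with a single corrector. By (a), the transitions are covered by finitely many open intervals of length at most one, on each of which a single pair $(\nu,w)$ satisfies \eqref{eq:adm}. By scale invariance these pairs do not depend on $T$. A partition of unity now gives smooth periodic $\nu(\tau)$ and $w(x,\tau)$ that satisfy \eqref{eq:adm} for $(A(\tau),A'(\tau))$, with
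\[
\int_0^{2T+2}\nu(\tau)\,d\tau=-(\nu_1-\nu_2)T+\mathcal O(1).
\]
Fix $T$ so that the mean $\bar\nu$ of $\nu$ is negative, and let $M(\tau)=\int_0^\tau\nu$. Alter $A$ on $\tau<0$ so that it remains smooth and positive definite and is constant for $\tau\le-1$.

\medskip\noindent\emph{Step 3: the objective.}
Set $\tau=\varepsilon\log r$ and $F(x)=\frac12x^TA(\tau)x$. Then $F$ is smooth. Each derivative that falls on $\tau$ contributes a factor $\mathcal O(\varepsilon/r)$. Hence the Hessians of $F$ and $\frac12\norm g^2$ are $A(\tau)+\mathcal O(\varepsilon)$ and $A(\tau)^2+\mathcal O(\varepsilon)$, uniformly in $x$. For small $\varepsilon$, Assumption~\ref{as:main} and \eqref{eq:K} therefore hold, with $X_\star=0$. Moreover,
\[
g=Ax+\frac{\varepsilon\,x^TA'x}{2r^2}\,x,\qquad Hx-g=(x\cdot\nabla)g-g=\varepsilon A'x+\mathcal O(\varepsilon^2r).
\]
For $r\ge1$ let $V(x)=e^{M(\tau)}(r^2+\varepsilon w(x,\tau))$. As a function of $r^2$, the term $e^Mr^2$ has first derivative $e^M(1+\varepsilon\nu/2)$ and second derivative $e^M(\varepsilon\nu/2+\mathcal O(\varepsilon^2))/r^2$. The chain rule gives
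\[
\G_FV=\varepsilon e^M\Big(\nu\,\frac{(x^TJAx)^2}{r^2}-Ax\cdot A'x+\G_Aw+\mathcal O(\varepsilon r^2)\Big),
\]
where $\G_A$ acts with $\tau$ frozen. By \eqref{eq:adm} and periodicity, we can fix $\varepsilon<1/|\bar\nu|$ so small that, on $r\ge1$, the function $V$ is bounded above and below by positive multiples of $r^{2+\varepsilon\bar\nu}$ and $\G_FV\ge c_1V$ for some $c_1>0$. Also $|g\cdot\nabla V|\le c_2V$ there, for some $c_2$. Thus $\Lh V\ge V$ on $r\ge1$ once $h\ge(1+c_2)/c_1$.

Extend $V$ smoothly to the unit disc. Then $\Lh V\ge V-c_3$ on $\R^2$ for some constant $c_3$. Since $\bar\nu<0$, the Hessian of $V$ is bounded and $V=\mathcal O(1+r^2)$. By \eqref{eq:dynkin},
\[
\E V(X(t))-c_3\ge e^t\big(V(X(0))-c_3\big).
\]
As $V$ is unbounded above, we may choose $X(0)$ with $V(X(0))>c_3$. Then $\E\norm{X(t)}^2\to\infty$.
\end{proof}

\section{Discussion}\label{sec:disc}

The factor $\mu/L$ in the stepsize restriction of \cite{DHZ}, and the monotonicity condition \eqref{eq:K}, are not needed for the stability of the modified equation. In high dimension its worst-case threshold exceeds the threshold $2/(dL)$ of the iteration by the factor $d/(d-2)$, up to an error beyond all orders in $1/d$. The mismatch observed in \cite{CIPLOG25} for deterministic gradient descent therefore has relative size only about $2/d$ for coordinate sampling.

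We have not determined $h_\star$ exactly for a fixed $d$ when $\mu<L$. Proposition~\ref{prop:two} shows that it can differ from the quadratic value when $d=2$, and we do not know whether the two agree for all large $d$. The exact worst-case asymptotic decay rate also remains open outside the small-step range of Theorem~\ref{thm:rate}; for $\delta>0$ it lies between $\beta$ and $\bar\alpha$.

\appendix
\section{Auxiliary Calculations}

\subsection*{Proof of Lemma~\ref{lem:chi}}

The derivative $f'$ vanishes somewhere in $(0,1)$, and $\int_0^1|f''|=\ell$. Hence, on $[0,1]$,
\[
|f'|\le\ell,\qquad0\le f(p)\le\ell\min\{p,1-p\},\qquad f(p)-pf'(p)=\int_0^p\frac{u\,du}{u+\eta}\in[0,p].
\]
Since $f$ is smooth on $(-\eta,\infty)$, the function $\chi$ is smooth away from $0$. By continuity and symmetry we may assume that all $y_i\ne0$ and that $|y_1|$ is the largest. Put $z_i=y_i^2$ and $R=\sum_iz_i$, so that $s=R(1-p_1)$. Write $\chi(y)=\Phi(z)$ with $\Phi(z)=R\sum_jf(z_j/R)$. The bound on $f$ gives $0\le\chi\le2\ell s$.

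Denoting derivatives of $\Phi$ by subscripts, we have
\[
\Phi_i=f'(p_i)+\sum_j\big(f(p_j)-p_jf'(p_j)\big),\qquad|\Phi_i|\le\ell+1\le2\ell .
\]
For $v\in\R^d$ and $\bar v=\sum_jv_j$,
\begin{equation}\label{eq:hess}
0\le-v^T(\nabla\nabla\Phi)v=\frac1R\sum_j\frac{(v_j-p_j\bar v)^2}{p_j+\eta}\le\sum_j\frac{v_j^2}{z_j}-\frac{\bar v^2}R .
\end{equation}
The derivatives of $\chi$ are
\[
\partial_i\chi=2y_i\Phi_i,\qquad\partial_i\partial_j\chi=2\Phi_i\mathbf 1_{i=j}+4y_iy_j\Phi_{ij}.
\]
Taking $v_j=2y_ju_j$ in \eqref{eq:hess}, for a unit vector $u$, shows that $\norm{\nabla\nabla\chi}\le4\ell+4\le8\ell$.

Euler's identity $\sum_iz_i\Phi_i=\Phi$ gives $z_1|\Phi_1|\le4\ell s$. Therefore
\[
\norm{\nabla\chi}^2=4\sum_iz_i\Phi_i^2\le8\ell(4\ell s+2\ell s)\le49\ell^2s .
\]
Taking $v=e_i$ in \eqref{eq:hess} gives $|z_i\Phi_{ii}|\le1-p_i$. Since $y_i\chi_{ii}=\partial_i\chi+4y_iz_i\Phi_{ii}$ and $\sum_iz_i(1-p_i)^2\le2s$, we obtain
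\[
\Big(\sum_iy_i^2\chi_{ii}^2\Big)^{1/2}\le7\ell\sqrt s+4\sqrt{2s}\le13\ell\sqrt s .
\]
This completes the proof of \eqref{eq:chi1}.

Euler's identity also gives $\sum_iy_i^2\chi_{ii}-2\chi=4\sum_iz_i^2\Phi_{ii}$, which by \eqref{eq:hess} is the equality in \eqref{eq:chi2}. For the inequality, keep only the terms with $i=j>1$. For these, $p_i\le\frac12$ and $p_i^2/(p_i+\eta)\ge p_i-\eta$. The expression is thus at most $-R\sum_{i>1}(p_i-\eta)\le-s+d\eta R$. \qed

\subsection*{Condition \eqref{eq:K} and Strong Convexity}

This calculation is used only for the comparison with \eqref{eq:old}. Suppose that Assumption~\ref{as:main} and \eqref{eq:K} hold. The latter says that $\frac12\norm{\nabla F}^2$ is $K$-strongly convex. Every $C^1$ path $u$ with $u(t)\to X_\star=0$ satisfies
\[
F(u(0))\le\frac12\int_0^\infty\big(\norm{u'}^2+\norm{\nabla F(u)}^2\big)dt,
\]
with equality for the gradient flow. Let $u$ and $v$ be the gradient flows from $x$ and $y$, and let $\Delta=u-v$. Applying the inequality to $(u+v)/2$ gives
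\[
\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big)\ge\frac18\int_0^\infty\big(\norm{\Delta'}^2+K\norm\Delta^2\big)dt\ge\frac{\sqrt K}8\norm{x-y}^2 .
\]
Hence $F$ is $\sqrt K$-strongly convex.

\end{document}
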